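# Multi-Task Learning, Low Rank and Algorithmic Stability: Two Representations Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a small shared representation, such as a low-rank parameter matrix, is generally believed to be incompatible with uniform stability. This paper determines when the belief is right. For any finite family of representations, we construct a multi-task algorithm that uses only two of them, is uniformly stable for every value of its random seed, and attains the optimal trade-off between stability and accuracy. The tool is a random soft-max with two nonzero coordinates that is, up to a constant, as smooth and as accurate as the dense one. For tasks with $n$ examples each that share an $r$-dimensional subspace of a fixed space, we obtain a sharp threshold. Up to logarithms, the best sum of stability and optimization error is $n^{-1/3}$ for output ranks from $r$ to $2r-1$, and $n^{-1/2}$ from rank $2r$ on. Polynomial rates persist with no dependence on the dimension or the number of tasks. Without a seed and with many tasks, the best sum at rank $k$ has order $\sqrt{r/k}+n^{-1/2}$, so no bounded rank suffices.

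## Introduction

Multi-task learning (Caruana 1997) trains several predictors together so that each can profit from the data of the others. In many models the tasks share a small representation: a hidden layer, a subspace (Ando and Zhang 2005; Argyriou, Evgeniou, and Pontil 2006), or a few features (Obozinski, Taskar, and Jordan 2006).

These models have mostly been analyzed through covering numbers and Rademacher or Gaussian complexity (Baxter 2000; Pontil and Maurer 2013; Maurer, Pontil, and Romera-Paredes 2016). Zhang (2015) proposed uniform stability (Bousquet and Elisseeff 2002) as another tool, with a definition in which one example of every task is perturbed at once. His bound for trace norm regularization needs an added Frobenius penalty. He remarked that low-rank learning alone appears unstable, in analogy with the theorem of Xu, Caramanis, and Mannor (2012) on sparse algorithms. This leaves a basic question open: can any algorithm be accurate and uniformly stable while returning a small shared representation?

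In this paper, we answer that question. We measure an algorithm by its *price*, the sum of its stability coefficient and its optimization error, which is the excess risk that a stability argument certifies. An algorithm may draw a seed before seeing the data, but it must be uniformly stable for every seed. For a family of $N$ representations, the best general bound on the price has order $(\ln N/n)^{1/3}$ when one representation may be used, and $(\ln N/n)^{1/2}$ when two may be used. Using more does not improve this order. For outputs of rank at most $k$ that compete with rank $r$, the best price is as follows.

| Output rank | Seeded, fixed dimension | Seeded, any dimension | No seed, large dimension, many tasks |
|---|---|---|---|
| $r\le k<2r$ | $\tilde\Theta(n^{-1/3})$ | $\tilde O(n^{-1/5})$ | $\Theta(1)$ |
| $k\ge 2r$ | $\tilde\Theta(n^{-1/2})$ | $\tilde O(n^{-1/4})$ | $\Theta(\sqrt{r/k}+n^{-1/2})$ |

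The seeded columns treat $r$ as fixed. We do not know whether the middle column is optimal, and we make no claim of computational efficiency.

## Stability of Seeded Multi-Task Algorithms

This section gives the definitions and proves the main tool.

There are $m$ tasks. A training set $\mathcal S$ contains $n$ examples $z^i_j=(x^i_j,y^i_j)$ for each task $i$. The cost $c(\cdot,y)$ is nonnegative, convex and 1-Lipschitz, with $c(0,y)\le1$. For a predictor $f=(f_1,\dots,f_m)$, put $l_i(f,z)=c(f_i(x),y)$ and

$$R_{\mathcal S}(f)=\frac1{mn}\sum_{i,j}l_i(f,z_j^i),\qquad R(f)=\frac1m\sum_i\mathbb E_{z\sim\mathcal D_i}\,l_i(f,z).$$

Two training sets are *neighbors* if they differ in at most one position of each task. The symbols $C$ and $c_0$ denote positive absolute constants.

**Definition 1.** *A seeded algorithm is a family of deterministic maps $\mathcal S\mapsto\mathcal A^\omega_{\mathcal S}$, where the seed $\omega$ is drawn independently of the data. Its stability coefficient is the least $\gamma$ such that*

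$$\Big|\frac1m\sum_{i=1}^m\big(l_i(\mathcal A^\omega_{\mathcal S},z_i)-l_i(\mathcal A^\omega_{\mathcal S'},z_i)\big)\Big|\le\gamma$$

*for every $\omega$, all neighbors $\mathcal S,\mathcal S'$ and all $z_1,\dots,z_m$.*

**Remark 1.** The number $m\gamma$ is the coefficient of Zhang (2015), with replacement in place of removal. It is at most twice his coefficient. Definition 1 is much stronger than stability on average over the seed (Elisseeff, Evgeniou, and Pontil 2005). For example, sampling one model by the exponential mechanism is stable on average, but once its seed is fixed, its output jumps between models.

**Definition 2.** *The optimization error against a class $\mathcal F$ is the least $\varepsilon\ge0$ such that $\mathbb E_\omega R_{\mathcal S}(\mathcal A_{\mathcal S}^\omega)\le\inf_{f\in\mathcal F}R_{\mathcal S}(f)+\varepsilon$ for every $\mathcal S$. The price of the algorithm is $\gamma+\varepsilon$.*

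Choosing a representation means selecting one of $N$ candidates from their scores. The usual soft-max does this smoothly by giving weight to all of them. Two are enough.

**Theorem 1 (Two-Sparse Soft-Max).** *Let $N\ge2$ and $\rho>0$.*

*(a) There is a random map $\Psi$ from $[0,1]^N$ to probability vectors with at most two nonzero coordinates such that, for all $a,a'$,*

$$\|\Psi(a)-\Psi(a')\|_1\le\frac4\rho\|a-a'\|_\infty\quad\text{in every realization},$$

$$\mathbb E\langle\Psi(a),a\rangle\le\min_ga_g+20\rho\ln N .$$

*(b) For each $T>0$ there is a random map $\Psi$ with values in $\{se_g:0\le s\le1,\ 1\le g\le N\}$ that is $(2/\rho)$-Lipschitz in the same sense and satisfies*

$$\mathbb E\big[\langle\Psi(a),a\rangle+1-\|\Psi(a)\|_1\big]\le\min_ga_g+T\ln N+\rho/T .$$

*Proof.* **One noisy selection.** Let $\xi_1,\dots,\xi_N$ be independent standard Gumbel variables. A selection at temperature $T$ returns the index $g(a)$ minimizing $a_g-T\xi_g$, with ties resolved by the least index. Let $\Delta(a)$ be the difference between the two smallest of these numbers. The function $\Delta$ is 2-Lipschitz in $\|\cdot\|_\infty$.

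By the Gumbel-max identity, $\Pr(g(a)=g)$ is proportional to $e^{-a_g/T}$. The index $g$ wins by at least $u$ exactly when it still wins after $a_g$ is increased by $u$, up to a null event. That increase multiplies its probability of winning by at least $e^{-u/T}$. Hence

$$\Pr\big(\Delta(a)<u\mid g(a)\big)\le u/T. \tag{1}$$

Let $\mu(\beta)=\mathbb E\,a_{g(a)}-\min_g a_g$ at temperature $1/\beta$. Then $\mu=-(\ln Z)'$, where $Z(\beta)=\sum_ge^{-\beta(a_g-\min a)}$ lies in $[1,N]$ and $\ln Z$ is convex. So $\mu$ is nonnegative and nonincreasing, and

$$\int_0^\infty\mu(\beta)\,d\beta\le\ln N. \tag{2}$$

**Construction for (a).** Choose an integer $J\ge1$ with $2^{-J}\le\rho/4$. For $0\le j<J$, let $(g_j,\Delta_j)$ be independent selections at temperatures $2^j\rho$, and let $g_J\equiv1$. With $h_j(t)=(1-|t-j|)_+$, define

$$t(a)=\max\Big\{0,\ \max_{0\le j<J}\Big(j+1-\frac{\Delta_j(a)}\rho\Big)\Big\},\qquad \Psi(a)=\sum_{j=0}^Jh_j(t(a))\,e_{g_j(a)}.$$

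Since $0\le t\le J$, the weights $h_j(t)$ sum to one, and at most two are nonzero. In words, when some level approaches a tie, the output climbs one level at a time until it is above that level.

**Lipschitz bound.** Each term $h_j(t(a))e_{g_j(a)}$ is continuous. Indeed, $g_j$ is locally constant where $\Delta_j>0$, while $\Delta_j=0$ forces $t\ge j+1$ and so $h_j(t)=0$. Any line segment splits into finitely many pieces on whose interiors all the $g_j$ are constant. On such a piece, $\Psi$ is $(4/\rho)$-Lipschitz, because $t$ is $(2/\rho)$-Lipschitz and $\sum_j|h_j(t)-h_j(t')|\le2|t-t'|$. Continuity extends the bound to the whole segment.

**Accuracy.** If $i\ge1$ and $h_i(t)>0$, then $t>i-1$. So $\Delta_j<(j-i+2)\rho$ for some $j\ge i-1$. Apply (1), using independence for $j\ne i$:

$$\mathbb E[h_i(t)\mid g_i]\le\sum_{j\ge i-1}(j-i+2)2^{-j}=8\cdot2^{-i}.$$

The bound $8\cdot 2^{-i}$ holds trivially for $i=0$. Put $\beta_i=2^{-i}/\rho$. Monotonicity gives $\beta_i\mu(\beta_i)\le2\int_{\beta_i/2}^{\beta_i}\mu$, and these intervals have disjoint interiors. By (2),

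$$\mathbb E\langle\Psi(a),a\rangle-\min_g a_g\le8\rho\sum_{i<J}\beta_i\mu(\beta_i)+8\cdot2^{-J}\le16\rho\ln N+2\rho\le20\rho\ln N.$$

**Part (b).** Use one selection at temperature $T$, and let $\Psi(a)=\min\{1,\Delta(a)/\rho\}e_{g(a)}$. The segment argument gives the Lipschitz bound. The quantity to be bounded is at most $a_{g(a)}+\mathbf 1\{\Delta(a)<\rho\}$. Now use (1) and the inequality $\mu(1/T)\le T\ln N$, which follows from (2). ∎

## Generalization Bound for General Shared Representations

We now apply Theorem 1 to an arbitrary finite family of representations.

For $g=1,\dots,N$, let $\phi_g$ map inputs to a Euclidean space, with $\|\phi_g(x)\|_2\le\kappa$. Let $\mathcal C_g$ be a closed convex subset of the unit ball that contains $0$. Assume that $|\langle v,\phi_g(x)\rangle|\le1$ for $v\in\mathcal C_g$. The class $\mathcal F$ consists of the predictors $f_i=\langle v_i,\phi_g\rangle$ with $v_i\in\mathcal C_g$ and a single $g$ shared by all tasks.

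Given $\lambda>0$, let $v_{i,g}$ minimize

$$F_{i,g}(v)=\frac1n\sum_jc(\langle v,\phi_g(x^i_j)\rangle,y^i_j)+\lambda\|v\|_2^2$$

over $\mathcal C_g$. The score of $g$ is $a_g=\frac1m\sum_iF_{i,g}(v_{i,g})\in[0,1]$. The algorithm outputs

$$f_i=\sum_g\Psi_g(a)\,\langle v_{i,g},\phi_g\rangle. \tag{3}$$

**Theorem 2.** *With suitable parameters, algorithm (3) has either of the following guarantees against $\mathcal F$.*

*(a) It uses at most two representations, the same for all tasks, and has price at most $26\sqrt{\ln N/n}+2\kappa/\sqrt n$.*

*(b) It outputs a member of $\mathcal F$ and has price at most $6(\ln N/n)^{1/3}+2\kappa/\sqrt n$.*

*In each case the stated quantity also bounds the change of every $f_i(x)$ between neighbors.*

*Proof.* Let $\mathcal S$ and $\mathcal S'$ differ in $s_i$ examples of task $i$, and put $s=\sum_is_i$. Costs of predictions in $[-1,1]$ lie in $[0,2]$, so $\|a-a'\|_\infty\le2s/(mn)$. Suppressing the indices $i,g$, strong convexity gives

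$$2\lambda\|v-v'\|_2^2\le(F-F')(v')-(F-F')(v)\le\frac{2\kappa s_i}n\|v-v'\|_2. \tag{4}$$

For (a), take $\Psi$ from Theorem 1(a). Changing first the weights in (3) and then the vectors $v_{i,g}$, we get

$$|f_i(x)-f_i'(x)|\le\frac{8s}{\rho mn}+\frac{\kappa^2s_i}{\lambda n}. \tag{5}$$

Convexity gives $R_{\mathcal S}(f)\le\langle\Psi(a),a\rangle$, and $\min_g a_g\le\inf_{\mathcal F}R_{\mathcal S}+\lambda$. Therefore

$$\varepsilon\le20\rho\ln N+\lambda. \tag{6}$$

Neighbors have $s\le m$ and $s_i\le1$. Take $\lambda=\kappa/\sqrt n$ and $\rho=\sqrt{2/(5n\ln N)}$.

For (b), take $\Psi$ from Theorem 1(b). The constant 8 in (5) becomes 4. The zero predictor has cost at most 1, so convexity gives $\varepsilon\le T\ln N+\rho/T+\lambda$. With $\alpha=(\ln N/n)^{1/3}$, take $T=\alpha/\ln N$, $\rho=\alpha T$ and the same $\lambda$. ∎

**Theorem 3.** *Let all examples be independent, with $z^i_j\sim\mathcal D_i$. Every seeded algorithm satisfies $\mathbb E R(\mathcal A^\omega_{\mathcal S})-\inf_{\mathcal F}R\le\gamma+\varepsilon$. Moreover, algorithm (3) with two representations can be tuned so that*

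$$\mathbb E R(f)-\inf_{\mathcal F}R\le26\sqrt{\frac{\ln N}{mn}}+\frac{2\kappa}{\sqrt n}.$$

*Proof.* Fix the seed. Let $\mathcal S^j$ be obtained by redrawing the $j$th example of every task. Then

$$\mathbb E[R(\mathcal A_{\mathcal S})-R_{\mathcal S}(\mathcal A_{\mathcal S})]=\frac1{mn}\sum_{j}\sum_i\mathbb E\big[l_i(\mathcal A_{\mathcal S^j},z^i_j)-l_i(\mathcal A_{\mathcal S},z_j^i)\big]\le\gamma.$$

Average over the seed and use $\mathbb E\inf_{\mathcal F}R_{\mathcal S}\le\inf_{\mathcal F}R$. The identity also holds if only $z^i_j$ is redrawn in the term $(i,j)$. For the second claim, bound that term by (5) with $s=s_i=1$, add (6), and take $\rho=\sqrt{2/(5mn\ln N)}$ and $\lambda=\kappa/\sqrt n$. ∎

**Remark 2.** The second bound divides the cost of choosing the representation among the tasks, as in Baxter (2000), but it is proved by stability alone. Also, since each seed gives a deterministic stable algorithm, high-probability bounds such as that of Bousquet, Klochkov, and Zhivotovskiy (2020) apply to the predictor actually returned. To apply them, regard $(z^1_j,\dots,z^m_j)$ as one example.

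**Remark 3.** Nothing is assumed about how $\phi_g$ depends on $g$. If $\phi_g$ is the shared part of a neural network with finite-precision weights, then Theorem 2(a) returns a uniformly stable network of twice the width.

## Lower Bounds for General Linear Multi-Task Algorithms

This section proves two tools that apply to all algorithms with bounded linear outputs.

From now on $f_i(x)=\langle w_i,x\rangle$ and $W=(w_1,\dots,w_m)\in\mathbb R^{d\times m}$. Weights are measured in $\|\cdot\|_p$ with $p\in\{1,2\}$, and inputs lie in the unit ball $\mathcal B$ of the dual norm. Members of $\mathcal F$ have $\|w_i\|_p\le1$, and outputs may have $\|w_i\|_p\le2$. All lower bounds use $c(u,y)=|u-y|$ with $|y|\le1$.

At a test example $(x/2,1)$ with $x\in\mathcal B$, the loss is affine in the output. Choosing $x$ for each task to attain the dual norm shows that outputs on neighbors satisfy

$$\frac1m\sum_i\|w_i-w_i'\|_p\le2\gamma. \tag{7}$$

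The first tool says that a stable algorithm crosses any barrier slowly, and pays for the time spent on it.

**Theorem 4.** *Let $L\ge1$ and $n\ge8L$. Suppose there are $W^\theta\in\mathcal F$, for $\theta\in\{\pm1\}^L$, and inputs $x_{i,l}$ such that $\langle w_i^\theta,x_{i,l}\rangle=\theta_l/2$. Put $u_l(W)=\frac1m\sum_i\langle w_i,x_{i,l}\rangle$.*

*(a) Every seeded algorithm has price at least $\frac1{32}\sqrt{L/n}$.*

*(b) Let $\mathcal T$ contain $\lceil n/2\rceil$ examples per task, and suppose each $W^\theta$ minimizes the average loss $R_{\mathcal T}$ over all matrices. Let $0<b\le1$. Suppose every possible output $W$ with $\min_l|u_l(W)|\le1/4$ has $R_{\mathcal T}(W)\ge\min R_{\mathcal T}+b$. Then the price is at least $\frac b{64}(L/n)^{1/3}$.*

*Proof.* For (a), let $\mathcal T$ consist of copies of $(0,0)$. Fix an integer $1\le h\le n/(2L)$. Form $\mathcal S_\theta$ from $\mathcal T$ by adding to task $i$, for each $l$, $h$ copies of $(x_{i,l},\theta_l/2)$. Fill the remaining positions with $(0,0)$. Comparing with $W^\theta$ and using convexity gives

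$$\frac hn\sum_l\mathbb E_\omega\big|u_l(\mathcal A^\omega_{\mathcal S_\theta})-\theta_l/2\big|\le\varepsilon.$$

Suppose $\varepsilon\le hL/(16n)$. Averaging over $\theta$ and $l$ yields a pair $\theta^-,\theta^+$, differing only in coordinate $l$, whose two expected deviations sum to at most $1/8$. By Markov's inequality, with probability at least $1/2$ the output has $u_l<-1/4$ on $\mathcal S_{\theta^-}$ and $u_l>1/4$ on $\mathcal S_{\theta^+}$. Call these seeds good.

Flipping one label per task at a time joins the two sets by a path of neighbors $\mathcal S_0,\dots,\mathcal S_h$. By (7), each step changes $u_l$ by at most $2\gamma$. Hence $\gamma>1/(4h)$. We have shown that either $\varepsilon>hL/(16n)$ or $\gamma>1/(4h)$, and $h=\lfloor\sqrt{n/L}\rfloor$ proves (a).

For (b), we may assume $\gamma\le1/8$. For a good seed, at least $1/(4\gamma)-1\ge1/(8\gamma)$ of the sets $\mathcal S_1,\dots,\mathcal S_h$ give $|u_l|\le1/4$. Along the path, every $W$ satisfies

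$$R_{\mathcal S_s}(W)-R_{\mathcal S_s}(W^{\theta^-})\ge\tfrac12\big(R_{\mathcal T}(W)-\min R_{\mathcal T}\big)-h/n.$$

Averaging over $s$ and the seed gives $2hL/n\ge\varepsilon+h/n\ge b/(32\gamma h)$. So either $\varepsilon>hL/(16n)$ or $\gamma\ge bn/(64h^2L)$. Take $h=\lfloor(n/L)^{2/3}\rfloor$. ∎

The second tool says that an algorithm without a seed must approximately reach points of the convex hull of $\mathcal F$. It exploits the feature of Zhang's definition that all tasks may change at once.

**Theorem 5.** *Divide the tasks into $Q$ groups containing fractions $\pi_1,\dots,\pi_Q>0$ of them. Let $P_1,\dots,P_Q$ be vectors supported on the first $D$ coordinates. Suppose that giving $P_t$ to every task of group $t$ defines a matrix in the convex hull of $\mathcal F$. For every deterministic algorithm, integer $1\le K\le n$ and $\eta>0$, some output satisfies*

$$\sum_t\pi_t\|\bar w_t-P_t\|_p\le\varepsilon+2K\gamma+\frac{6QD}{mK}+\eta,$$

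*where $\bar w_t$ is the mean of its columns in group $t$, restricted to the first $D$ coordinates.*

*Proof.* Let $\Theta=(\mathcal B\cap\mathbb R^D)^Q$. We encode $\theta\in\Theta$ by a training set in which almost all examples of group $t$ are close to $(\theta_t,1)$.

**Encoding.** Split the positions of each task into $K$ slots of size at most $2n/K$. Number all slots $s=1,\dots,mK$, and let $n_s$ be their sizes. Put $\nu=\eta/(3\sqrt D)$ and $\delta=\nu/(3mK)$. Give slot $s$ the grid in $\mathbb R^{QD}$ whose walls are the hyperplanes on which some coordinate lies in $\nu(\mathbb Z+s/(mK))$. Let $d_s(\theta)$ be the distance from $\theta$ to these walls. Each coordinate of $\theta$ is within $\delta$ of a wall for at most one slot. So at most $QD$ slots have $d_s(\theta)<\delta$.

In each open grid cell that meets $\Theta$, fix a representative in $\Theta$. For $U\in[0,1)$, define $\mathcal S(\theta,U)$ as follows. If slot $s$ belongs to group $t$, fill its first

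$$\big\lfloor n_s\min\{1,d_s(\theta)/\delta\}+U\big\rfloor$$

positions with $(\theta'_t,1)$, where $\theta'$ represents the cell of grid $s$ containing $\theta$. Fill the others with $(0,1)$. On a wall, the displayed number is zero, so no representative is needed.

**Continuity.** Fix $\theta$. For all but finitely many $U$, the set $\mathcal S(\cdot,U)$ is constant near $\theta$. Let $\tilde w_t(\theta)$ be the average of $\bar w_t$ over uniform $U$. By bounded convergence, $\tilde w_t$ is continuous. Changing $U$ changes at most one example per slot, and so at most $K$ per task. By (7), for every $U$,

$$\sum_t\pi_t\|\bar w_t-\tilde w_t(\theta)\|_p\le2K\gamma. \tag{8}$$

**Accuracy.** All labels equal 1. So the loss is at least $1-\langle w_i,x\rangle$, with equality for members of $\mathcal F$. Writing $t(i)$ for the group of task $i$, the convex hull assumption gives

$$\frac1{mn}\sum_{i,j}\langle x^i_j,P_{t(i)}-w_i\rangle\le\varepsilon.$$

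Here $\|P_{t(i)}-w_i\|_p\le3$. At most a fraction $2QD/(mK)$ of the positions were filled with $(0,1)$. The other inputs are within $\nu\sqrt D$ of $\theta_{t(i)}$. Hence

$$\sum_t\pi_t\langle\theta_t,P_t-\tilde w_t(\theta)\rangle\le\varepsilon+\frac{6QD}{mK}+\eta. \tag{9}$$

**Fixed point.** Map each $\theta_t$ to the Euclidean projection of $\theta_t+P_t-\tilde w_t(\theta)$ onto $\mathcal B\cap\mathbb R^D$. This is a continuous self-map of $\Theta$, so Brouwer's theorem gives a fixed point. At that point, $\theta_t$ maximizes $\langle\cdot,P_t-\tilde w_t(\theta)\rangle$ over $\mathcal B\cap\mathbb R^D$. The left side of (9) then equals $\sum_t\pi_t\|P_t-\tilde w_t(\theta)\|_p$. Combine this with (8). ∎

## Applications to Shared Features and Low Rank

We first show that Theorem 2 cannot be improved in general, and then turn to low-rank models.

### Learning with a Shared Feature

Let $p=1$, $d=N\ge2$, $\phi_g(x)=x_g$ and $\mathcal C_g=[-1,1]$. Using $k$ representations means that $W$ has at most $k$ nonzero rows.

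**Theorem 6.** *Let $n\ge8\log_2N$, and let $m$ be arbitrary.*

*(a) Every seeded algorithm has price at least $c_0\sqrt{\ln N/n}$.*

*(b) Every seeded algorithm using one representation has price at least $c_0(\ln N/n)^{1/3}$.*

*(c) If $1\le k\le N/2$ and $n\ge48k$, every deterministic algorithm using $k$ representations has price at least $c_0\min\{1,m/k\}$.*

*Proof.* Put $L=\lfloor\log_2N\rfloor$, and index $2^L$ of the features by $\theta\in\{\pm1\}^L$. Let $w^\theta_i=e_\theta$ and $x_{i,l}=\frac12\sum_\theta\theta_le_\theta$. Theorem 4(a) gives (a).

For (b), let $\mathcal T$ consist of copies of $(\sum_\theta e_\theta,1)$, on which each $W^\theta$ has zero loss. If $W$ has at most one nonzero row and $|u_l(W)|\le1/4$, its mean prediction on this input is at most $1/2$. So Theorem 4(b) applies with $b=1/2$.

For (c), apply Theorem 5 with $Q=1$, $D=2k$, $P_1=\frac1D\sum_{g\le D}e_g$ and $K=\lceil48k/m\rceil$. Every $k$-sparse vector is at $\ell_1$ distance at least $1/2$ from $P_1$. Letting $\eta\to0$ gives $\varepsilon+2K\gamma\ge1/4$. ∎

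**Remark 4.** By (c), a deterministic algorithm of small price needs a number of features that grows linearly with the number of tasks, until it uses half of all features. By (a), the price does not improve with $m$. This is why the second bound of Theorem 3 perturbs one task at a time.

### Learning with Low Rank

Let $p=2$, and let $\mathcal F_r$ contain the matrices of rank at most $r$ with $\|w_i\|_2\le1$. For $k\ge r$, let $\mathsf P(r,k)$ be the infimum of the price against $\mathcal F_r$ over seeded algorithms whose outputs have rank at most $k$. Upper bounds hold for all our costs, and lower bounds are for the absolute loss.

**Theorem 7.** *Let $d\ge2r$, $m\ge32r$ and $n\ge8r$. There is $c_r>0$, depending only on $r$, such that*

$$c_r\,n^{-1/3}\le\mathsf P(r,k)\le C\Big(\frac{rd\ln n}n\Big)^{1/3}\qquad\text{for } r\le k<2r,$$

$$c_0\,n^{-1/2}\le\mathsf P(r,k)\le C\Big(\frac{rd\ln n}n\Big)^{1/2}\qquad\text{for } k\ge2r.$$

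*The upper bounds hold for all $d$, $m$ and $n\ge2$. The algorithms attaining them have $\|w_i\|_2\le1$, and the same quantities bound each $\|w_i-w_i'\|_2$ between neighbors.*

*Proof.* **Upper bounds.** The operator-norm unit ball of $d\times r$ matrices has an $n^{-1/2}$-net $\{U_g\}$ of size $N\le(3\sqrt n)^{dr}$. Put $\phi_g(x)=U_g^\top x$, and let $\mathcal C_g$ be the unit ball. Each member of $\mathcal F_r$ has the form $w_i=Uv_i$ with $\|U\|_{\rm op}\le1$ and $\|v_i\|_2\le1$. Replacing $U$ by a net point changes predictions by at most $n^{-1/2}$. Apply Theorem 2 with $\kappa=1$. One representation gives rank at most $r$, and two give rank at most $2r$.

**Lower bounds.** Choose unit vectors $a_1,\dots,a_{16r}\in\mathbb R^r$, any $r$ of which are linearly independent. Distribute the tasks as evenly as possible among the $32r$ types $(j,\sigma)$, where $\sigma=\pm1$. Each type receives a fraction $\pi_{j,\sigma}\in[\frac1{64r},\frac1{16r}]$ of the tasks. For a task of this type, define in the first $2r$ coordinates

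$$w^-=(a_j,0),\qquad w^+=(0,\sigma a_j),\qquad x=(w^+-w^-)/2 .$$

Then $W^\pm\in\mathcal F_r$ and $\langle w^\pm,x\rangle=\pm1/2$. Theorem 4(a) with $L=1$ gives the lower bound $c_0n^{-1/2}$.

Now let $k<2r$. Associate $2r+1$ examples with each type. Two are $(x,\pm1/2)$. The others are $(e,\langle w^+,e\rangle)$, where $e$ runs through an orthonormal basis of $x^\perp$ in $\mathbb R^{2r}$. Let $E_{j,\sigma}(w)$ be their total loss minus its minimum. This function is convex, and its zero set in $\mathbb R^{2r}$ is the segment $[w^-,w^+]$. Let $\mathcal T$ repeat each example $\lfloor\lceil n/2\rceil/(2r+1)\rfloor$ times, with $(0,0)$ in the remaining positions. Both $W^\pm$ minimize $R_{\mathcal T}$.

Suppose that vectors $w_{j,\sigma}=(1-t_{j,\sigma})w^-+t_{j,\sigma}w^+$, with $t_{j,\sigma}\in[0,1]$, do not span $\mathbb R^{2r}$. Then some $(\alpha,\beta)\ne0$ satisfies

$$(1-t_{j,\sigma})\langle\alpha,a_j\rangle+\sigma t_{j,\sigma}\langle\beta,a_j\rangle=0\quad\text{for all }j,\sigma.$$

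For no $j$ can both inner products be nonzero, since for one $\sigma$ the left side would be a convex combination of two nonzero numbers of the same sign. A nonzero vector is orthogonal to at most $r-1$ of the $a_j$. It follows that $\alpha=0$ or $\beta=0$. Accordingly, outside at most $2(r-1)$ types, either all $t_{j,\sigma}$ are 0 or all are 1. The exceptional types have total weight at most $1/8$. So $u_1=\sum\pi_{j,\sigma}(t_{j,\sigma}-\frac12)$ satisfies $|u_1|\ge3/8$.

Consider all weight vectors $\pi$ in the stated range, together with all nonspanning families $(w_{j,\sigma})$ in the ball of radius 2 in $\mathbb R^{2r}$ for which $|u_1|\le1/4$. This set is compact. We have just shown that the continuous function $\sum\pi_{j,\sigma}E_{j,\sigma}(w_{j,\sigma})$ has no zero on it. So the function is at least some $b_r\in(0,1]$ there.

Finally, let $W$ be an output with $|u_1(W)|\le1/4$. Average its columns within each type and keep the first $2r$ coordinates. Since $\operatorname{rank}W<2r$, the resulting family lies in this compact set. Convexity gives $R_{\mathcal T}(W)-\min R_{\mathcal T}\ge b_r/(4r+2)$. Theorem 4(b) completes the proof. ∎

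### Learning with Low Rank in Arbitrary Dimension

An attraction of the stability bounds of Zhang (2015) is that they do not involve $d$. This can also be achieved at bounded rank.

**Theorem 8.** *For all $d$, $m$ and $n\ge3$,*

$$\mathsf P(r,2r)\le C\sqrt{r\ln n}\;n^{-1/4},\qquad\mathsf P(r,r)\le C\sqrt{r\ln n}\;n^{-1/5}.$$

*Proof.* Fix an integer $1\le D\le\sqrt n$. Include in the seed a $d\times D$ matrix $G$ with independent $N(0,1/D)$ entries. We use two standard facts (Halko, Martinsson, and Tropp 2011, Propositions 10.1 and 10.3):

- For a fixed matrix $A$, we have $\mathbb E\|AG\|_{\rm op}\le\|A\|_{\rm op}+\|A\|_F/\sqrt D$.
- A function of $G$ that is 1-Lipschitz in $\|\cdot\|_F$ exceeds its mean by $t$ with probability at most $e^{-Dt^2/2}$.

**Algorithm.** Put $\psi(x)=G^\top x/\max\{1,\|G^\top x\|_2\}$. Run one of the algorithms of Theorem 7 in $\mathbb R^D$ on the examples $(\psi(x^i_j),y^i_j)$. Call its output $V=(v_1,\dots,v_m)$ and its price bound $p_D$.

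We return to linear predictors by a single ridge regression shared by all tasks. Let $X$ and $Z$ have rows $x^i_j/\sqrt{mn}$ and $\psi(x^i_j)/\sqrt{mn}$, so that $\|X\|_F,\|Z\|_F\le1$. With $\Sigma=X^\top X$ and $\lambda=9(\ln n)/D$, put

$$M=(\Sigma+\lambda I)^{-1}X^\top Z,\qquad \tilde M=\frac M{\max\{1,\|M\|_{\rm op}/2\}}.$$

Output $W=\tilde MV$. Its columns have norm at most 2, and its rank is at most that of $V$.

**Stability.** We have $\|(\Sigma+\lambda I)^{-1}X^\top\|_{\rm op}\le1/(2\sqrt\lambda)$, and the same bound holds for $\|M\|_{\rm op}$. Between neighbors, $\Sigma$ and $X^\top Z$ change by at most $2/n$ in operator norm. Moreover,

$$M-M'=(\Sigma+\lambda I)^{-1}\big(X^\top Z-X'^\top Z'-(\Sigma-\Sigma')M'\big).$$

Since $\lambda\ge1/D$, this gives $\|M-M'\|_{\rm op}\le3D^{3/2}/n\le3/\sqrt D$. Radial retraction onto a ball is 2-Lipschitz in any norm. Thus $\gamma\le2p_D+6/\sqrt D$, whatever the value of $G$.

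**Error of the projection.** For fixed $w,x$ in the unit ball, Gaussian moments and the inequality $(s-1)_+\le|s^2-1|/2$ give

$$\mathbb E\|\psi(x)-G^\top x\|_2^2\le\frac1D,\qquad\mathbb E\big(\langle G^\top w,G^\top x\rangle-\langle w,x\rangle\big)^2\le\frac2D.$$

By Cauchy–Schwarz, $\mathbb E|\langle\psi(w),\psi(x)\rangle-\langle w,x\rangle|\le4/\sqrt D$. Applying $\psi$ to the columns of a member of $\mathcal F_r$ keeps the rank at most $r$ and the norms at most 1. So the expected training loss of $V$ is at most $\inf_{\mathcal F_r}R_{\mathcal S}+p_D+4/\sqrt D$.

**Error of the ridge regression.** Write $Z=XG+H$, so that $\mathbb E\|H\|_F\le1/\sqrt D$. Put $\Gamma=\lambda(XX^\top+\lambda I)^{-1}$. Then $Z-XM=\Gamma XG+\Gamma H$. Here $\|\Gamma\|_{\rm op}\le1$, $\|\Gamma X\|_{\rm op}\le\sqrt\lambda/2$ and $\|\Gamma X\|_F\le1$. Hence

$$\mathbb E\|Z-XM\|_{\rm op}\le\sqrt\lambda/2+2/\sqrt D.$$

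Let $\Pi$ project onto the column space of $V$, which has dimension at most $2r$. Then

$$\frac1{mn}\sum_{i,j}\big|\langle v_i,\psi(x^i_j)\rangle-\langle Mv_i,x^i_j\rangle\big|\le\|(Z-XM)\Pi\|_F\le\sqrt{2r}\,\|Z-XM\|_{\rm op}.$$

It remains to show that usually $\tilde M=M$. The matrix $A=(\Sigma+\lambda I)^{-1}\Sigma$ has $\|A\|_{\rm op}\le1$ and $\|A\|_F^2\le\operatorname{tr}\Sigma/(4\lambda)\le1/(4\lambda)$. So $\mathbb E\|AG\|_{\rm op}\le7/6$, and $\|AG\|_{\rm op}\le3/2$ except with probability $e^{-D/18}$. The function $\|H\|_F$ is 1-Lipschitz in $G$, so $\|H\|_F\le\sqrt\lambda$ except with probability $1/n$. Outside these two events,

$$\|M\|_{\rm op}\le\|AG\|_{\rm op}+\|H\|_F/(2\sqrt\lambda)\le2.$$

The exceptional events have probability $O(1/\sqrt D)$, and the loss is always at most 3.

Altogether the price is at most $3p_D+C\sqrt{r(\ln n)/D}$. Take $D=\lfloor n^{1/2}\rfloor$ for rank $2r$, and $D=\lfloor n^{2/5}\rfloor$ for rank $r$. ∎

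### Learning with Trace Norm and No Seed

Without a seed, truncating a trace norm estimator with a Frobenius penalty is already optimal.

**Theorem 9.** *Let $k\ge r$. Some deterministic algorithm with output rank at most $k$ has price at most $2/\sqrt n+3\sqrt{r/k}$ against $\mathcal F_r$. If $d\ge3k$, $m\ge750k^{5/2}$ and $n\ge8r$, every such algorithm has price at least $c_0(1/\sqrt n+\sqrt{r/k})$.*

*Proof.* **Upper bound.** Minimize $R_{\mathcal S}(W)+\|W\|_F^2/(m\sqrt n)$ subject to $\|w_i\|_2\le1$ and the trace norm constraint $\|W\|_*\le\sqrt{rm}$. The feasible set is convex and contains $\mathcal F_r$, so the optimization error is at most $1/\sqrt n$. As in (4), neighbors satisfy

$$\frac{2\|W-W'\|_F^2}{m\sqrt n}\le\frac2{mn}\sum_i\|w_i-w'_i\|_2\le\frac{2\|W-W'\|_F}{n\sqrt m}.$$

So the stability coefficient is at most $\|W-W'\|_F/\sqrt m\le1/\sqrt n$. Now output the best rank-$k$ approximation $W_k$ of $W$. It satisfies $\|W-W_k\|_F^2\le\|W\|_*^2/k\le rm/k$. Truncation therefore adds at most $\sqrt{r/k}$ to $\varepsilon$, and at most twice that to $\gamma$.

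**Lower bound.** Put $q=\lceil2k/r\rceil$ and $D=Q=rq$, so that $2k\le D\le3k$. Divide the tasks into $D$ groups with $\pi_t\ge1/(2D)$. Divide the first $D$ coordinates into $r$ blocks of size $q$, and let $B(t)$ be the block containing $t$. For $\xi\in\{\pm1\}^D$, give group $t$ the vector

$$q^{-1/2}\,\xi_t\sum_{s\in B(t)}\xi_se_s.$$

This defines a member of $\mathcal F_r$. Averaging over $\xi$ gives $P_t=e_t/\sqrt q$.

For any output, the vectors $\bar w_t$ lie in a subspace $\mathcal U\subset\mathbb R^D$ of dimension at most $k$. Since

$$\sum_t\operatorname{dist}(e_t,\mathcal U)\ge\sum_t\operatorname{dist}(e_t,\mathcal U)^2\ge D-k\ge D/2,$$

we have $\sum_t\pi_t\|\bar w_t-P_t\|_2\ge1/(4\sqrt q)$. The assumption on $m$ gives $6D^2/m\le1/(8\sqrt q)$. Theorem 5 with $K=1$ now yields $\varepsilon+2\gamma\ge1/(8\sqrt q)$, and $q\le3k/r$. The term $1/\sqrt n$ comes from Theorem 7. ∎

**Remark 5.** Theorem 7 and Remark 10 of Zhang (2015) state that the squared trace norm is stable without a Frobenius penalty. That statement does not hold. Take $d=m=2$, and minimize the sum of the two tasks' average absolute losses plus $\|W\|_*^2$. Give task 1 $n$ copies of $(e_1,1)$. Give task 2 $n-1$ copies of $(e_2,1)$ and one copy of $(0,1)$. Because $\|W\|_*\ge|W_{11}|+|W_{22}|$, every minimizer has $(W_{11},W_{22})=(\frac12,0)$. On the neighbor in which task 1 holds the example $(0,1)$ instead, this pair is $(0,\frac12)$. Thus $\gamma\ge1/4$ for every $n$.

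## Related Works

The closest works are Zhang (2015) and Xu, Caramanis, and Mannor (2012). The latter proves instability for algorithms that discard redundant features, and does not determine what can be achieved under a given bound on sparsity or rank. Liu et al. (2017) apply stability to the task-specific parameters of multi-task algorithms. Yuan and Li (2022) analyze hard thresholding through the stability of problems restricted to fixed supports. Trade-offs between stability and accuracy are studied by Chen, Jin, and Yu (2018) and by Chakraborty, Luo, and Barber (2026).

General constructions of stable learners (Shalev-Shwartz et al. 2010; Dagan and Feldman 2020) either average many models or are stable only on average over their randomness. Theorem 4(a) is a standard argument of the kind used by Dagan and Feldman. The inflated argmax (Adrian, Soloff, and Willett 2024) stabilizes model selection by returning a set of models of variable size. Epasto et al. (2020) show that the best $\ell_\infty$-to-$\ell_1$ Lipschitz constant of a soft-max with error $\varepsilon$ has order $(\ln N)/\varepsilon$. The exponential mechanism (McSherry and Talwar 2007) attains that order with full support. Theorem 1 attains it with support two.

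Several ingredients have earlier sources. Inequality (1) is akin to the analysis of exponential shifts by Miller, Peng, and Xu (2013). Backing off near a tie resembles propose-test-release (Dwork and Lei 2009), and using independent selections at many scales resembles probabilistic tree embeddings (Bartal 1996). Random projections remove the dimension from private learning in a similar way (Arora et al. 2022). The shifted grids of Theorem 5 come from proofs of Kolmogorov's superposition theorem (Ostrand 1965). Topological arguments are used by Kainen, Kůrková, and Vogt (2000) for continuous approximation by nonconvex sets, and by Chase, Moran, and Yehudayoff (2023) for replicability.

## Conclusion

Uniform stability is compatible with learning a small shared representation. The optimal rate requires a seed and room for two representations, and these are sufficient. In the low-rank model, the rate changes exactly at rank $2r$.

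Two questions remain. The best dimension-free exponent at rank $2r$ lies between $1/4$ and $1/2$, and we have not determined it. Also, algorithm (3) enumerates its representations, and it would be useful to know when this can be avoided.
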